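# Kernelized Stein Discrepancy Tests of Proportional Hazards: Minimax Rates and the Price of Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The proportional hazards assumption states that covariates multiply the hazard by a factor that does not change over time. We determine how small a departure from it can be detected from $n$ right-censored observations when the baseline hazard, the relative risk, the covariate density and the censoring law are all unknown. Suppose the log-hazard is $s$-Hölder in time and in $d$ covariates, with $s\le1$. If censoring is independent of the covariates, the minimax $L^2$ separation rate is $n^{-2s/(4s+d+1)}$. If censoring may depend on them arbitrarily, this rate holds exactly when $d\le 4s+2$, and otherwise the rate is $n^{-4s/(4s+3d)}$. Censoring can therefore cost a power of $n$, even when the probability of complete follow-up is bounded below. We also find the rate for every $s\ge(d-1)/4$ under unrestricted censoring, and in a family of models where the relative risk and the censoring law are rougher than the departure. The upper bounds come from a Stein operator that acts on four subjects and involves no unknown function.

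## 1 Introduction

Many regression analyses of survival times rest on the proportional hazards assumption (Cox, 1972), under which a subject with covariates $z$ has hazard $\lambda(t|z)=\lambda_0(t)e^{g(z)}$. The assumption is often kept even when $g$ is fitted by a flexible method such as a neural network (Katzman et al., 2018). It must be checked on censored data, and censoring frequently depends on the same covariates.

We consider this goodness-of-fit problem with both $\lambda_0$ and $g$ unspecified. The standard checks (Lin et al., 1993; Grambsch and Therneau, 1994) take $g$ to be linear. Gill and Schumacher (1987) treat two groups, and McKeague and Utikal (1990) give an asymptotic test of the general factorization. As far as we know, the smallest detectable departure has not been determined, even without censoring. The natural benchmark is
$$\rho_n^{\rm cl}=n^{-2s/(4s+d+1)},$$
the classical rate for testing a fully specified null against $s$-smooth alternatives in $d+1$ variables (Ingster and Suslina, 2003).

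Our starting point is the work of Fernández, Rivera, Xu and Gretton (2020) on kernel Stein discrepancies (KSDs) for censored data. Their *proportional Stein operator* tests a hazard that is known up to a constant, without estimating the constant. For the Cox model they fit a hazard on part of the data and test it on the rest, which assesses one fitted hazard rather than the assumption. Later work on kernel tests includes Fernández and Rivera (2022) and Escanciano and de Uña-Álvarez (2026).

Here we construct a Stein operator for the entire proportional hazards class and show that the resulting test is minimax optimal. For $s$-Hölder log-hazards with $s\le 1$, the rates are as follows.

| Censoring | $d\le4s+2$ | $d>4s+2$ |
|---|---|---|
| Absent, or independent of the covariates | $n^{-2s/(4s+d+1)}$ | $n^{-2s/(4s+d+1)}$ |
| Arbitrarily dependent on the covariates | $n^{-2s/(4s+d+1)}$ | $n^{-4s/(4s+3d)}$ |

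A second theorem shows how the smoothness of the relative risk and that of the censoring law compensate for each other. In the slow regimes, time no longer counts as a dimension. This happens because at-risk probabilities are monotone, so censoring can imitate slowly varying departures far better than oscillating ones.

Several ingredients have precedents. The cross-product behind our operator is that of Gill and Schumacher (1987). Close pairs and correlated nuisance priors are used in functional estimation by Robins et al. (2008, 2009), and in treatment effect estimation by Gao and Han (2020) and Kennedy et al. (2024), whose rate has a form similar to (5.2) below. Four-point statistics and priors that agree on three observations appear in conditional independence testing (Canonne et al., 2018; see also Neykov et al., 2021). The new steps are the coupling of the matching distance to the time resolution, the proof that this coupling loses no signal, and the lower bounds within the censoring model.

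Section 2 fixes notation. Section 3 introduces the operator and Section 4 the discrepancy. Section 5 gives the test and the main theorems, and Section 6 gives examples and the cases left open. Proofs are in the Appendix.

## 2 Background

**Kernel Stein Discrepancy.** A Stein operator $\mathcal T$ maps a test function $\omega$ to a statistic with mean zero under the null. The associated KSD is the supremum of $\mathbb E[\mathcal T\omega]$ over the unit ball of a reproducing kernel Hilbert space (RKHS) (Chwialkowski et al., 2016; Liu et al., 2016). Its square is $\sum_e(\mathbb E[\mathcal Te])^2$, where $e$ runs over an orthonormal basis.

**Censored Data.** A subject has covariates $Z\in[0,1]^d$ with density $p$, a survival time $X$, and a censoring time $C\in[0,1]$. Time 1 is the end of the study. We assume that $X$ and $C$ are independent given $Z$, and we observe $n$ independent copies of $O=(T,\Delta,Z)$, where $T=\min\{X,C\}$ and $\Delta=\mathbf 1\{X\le C\}$.

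Let $\lambda(t|z)$ be the hazard of $X$ and let $y(t|z)=\mathbb P(T\ge t\mid Z=z)$. For bounded $f$,
$$\mathbb E[\Delta f(T)\mid Z=z]=\int_0^1 f(t)\lambda(t|z)y(t|z)\,dt.\tag{2.1}$$
We decompose
$$\log\lambda(t|z)=a(t)+g(z)+\eta(t,z),\qquad \int\eta(t,z)\,dt=0,\quad\int\eta(t,z)\,dz=0,\tag{2.2}$$
and put $r=e^{g+\eta}$ and $\Lambda_0(dt)=e^{a(t)}dt$. Throughout, $\|\cdot\|$ is the Lebesgue $L^2$ norm on $[0,1]^{d+1}$. Thus $\|\eta\|$ is the distance from $\log\lambda$ to the log-hazards that satisfy proportionality.

**Minimax Testing.** Within a class of distributions, we test $H_0:\eta=0$ against $H_1(\rho):\|\eta\|\ge\rho$. The risk of a test is its largest type 1 error plus its largest type 2 error. For fixed $\alpha\in(0,1)$, the minimax separation $\rho_n^*$ is the infimum of those $\rho$ for which some test has risk at most $\alpha$.

## 3 Stein Operator for Proportional Hazards

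### 3.1 Four-Subject Stein Operator

For a bounded $\omega:[0,1]\to\mathbb R$ and four independent observations, define
$$(\mathcal T\omega)(O_1,\dots,O_4)=\Delta_1\Delta_3\,\mathbf 1\{T_4\ge T_1\}\,\mathbf 1\{T_2\ge T_3\}\,\big(\omega(T_1)-\omega(T_3)\big).\tag{3.1}$$

**Proposition 1.** *Suppose that $\log\lambda$ is bounded and $y>0$. Give subjects 1 and 2 the covariate $z$, and subjects 3 and 4 the covariate $z'$. Then $\mathbb E[\mathcal T\omega]=0$ for all bounded $\omega$ if and only if $\lambda(\cdot|z)/\lambda(\cdot|z')$ is almost everywhere constant.*

The operator thus characterizes proportionality without reference to the baseline, the relative risk or the censoring law.

### 3.2 Matched Stein Operator

Continuous covariates can only be matched approximately. Let $h$ and $\ell$ be dyadic, that is, of the form $2^{-k}$ with $k\ge0$. Write $z\sim z'$ if the two points lie in the same dyadic cube of side $h$, and $t\sim t'$ if the two times lie in the same dyadic interval of length $\ell$. For a function $\omega(t,z)$, define
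$$\mathcal T^{(h,\ell)}\omega=\frac{\mathbf 1\{Z_1\sim Z_2\}\,\mathbf 1\{Z_3\sim Z_4\}\,\mathbf 1\{T_1\sim T_3\}}{h^{2d}\,\ell}\;\mathcal T\big(\omega(\cdot,Z_1)+\omega(\cdot,Z_2)\big).$$

Write $y_i=y(\cdot|z_i)$ and $r_i=r(\cdot,z_i)$. Since subjects 1 and 2 are exchangeable, they enter the mean of this operator through
$$w_{12}(t,t')=\tfrac12\big[y_1(t)r_1(t)y_2(t')+y_2(t)r_2(t)y_1(t')\big].$$
Put $\bar y_{12}(t,t')=\frac12[y_1(t)y_2(t')+y_2(t)y_1(t')]$ and $\bar r_{12}=\frac12(r_1+r_2)$. Then
$$w_{12}(t,t')=\bar y_{12}(t,t')\,\bar r_{12}(t)+\tfrac14(r_1-r_2)(t)\big[y_1(t)y_2(t')-y_2(t)y_1(t')\big].\tag{3.2}$$

Only the last term causes bias under the null. It is the product of a difference in risk and a change in $y_1/y_2$ between $t$ and $t'$. This ratio has bounded variation, so it changes little on most short intervals. Shorter time windows therefore allow coarser matching, which supplies more pairs.

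## 4 Multiscale Kernel Stein Discrepancy

Fix a dyadic $b$ and an integer $D\ge1$, and let $M=D+\log_2(1/b)$. For $m=1,\dots,M$, let $\mathcal H_m$ consist of the functions that are constant on each product of a dyadic interval of length $2^{-m}$ and a dyadic cube of side $b$. With the norm $\|\cdot\|$, this is the RKHS of a histogram kernel, and it has dimension $2^mb^{-d}$.

Level $m$ uses the time window $\ell_m=2^{-(m-D)_+}$ and a matching distance $h_m$ chosen below. Define
$$v_m(\omega)=\mathbb E\big[\mathcal T^{(h_m,\ell_m)}\omega\big],\qquad \mathrm{KSD}_m=\sup_{\omega\in\mathcal H_m,\ \|\omega\|\le1}v_m(\omega),\qquad \Psi=\sum_{m=1}^M\mathrm{KSD}_m^2 .$$
Each time scale down to $b$ is examined by $D$ consecutive levels. This overlap will absorb the effect of jumps in the censoring distribution.

## 5 Goodness-of-fit Test via the Multiscale KSD

Split the sample into eight groups of size $\lfloor n/8\rfloor$. Let $V_m(\omega)$ be the average of $\mathcal T^{(h_m,\ell_m)}\omega$ over all quadruples with $O_i$ taken from group $i$. Define $V_m'$ in the same way from groups 5 to 8. With $e$ running over an orthonormal basis of $\mathcal H_m$, the statistic
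$$\widehat\Psi=\sum_{m=1}^M\sum_e V_m(e)V_m'(e)\tag{5.1}$$
is unbiased for $\Psi$. The test rejects when $\widehat\Psi$ is large.

### 5.1 Theoretical Analysis

#### Technical Conditions

Fix $L\ge5$, $0<\beta\le s$ and $0\le\gamma\le\min\{\beta,1\}$. The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$, together with the Hölder constant of order $s-\lceil s\rceil+1$ of the highest ones.

**a) Design condition:** $1/L\le p\le L$.

**b) Hazard conditions:** in (2.2), $|a|\le L$, $\|g\|_{C^\beta}\le L$ and $\|\eta\|_{C^s}\le L$.

**c) Censoring conditions:** $\mathbb P(C=1\mid Z=z)\ge1/L$, and the laws of $C$ given $Z=z$ and given $Z=z'$ are within $L|z-z'|^\gamma$ in total variation.

The design density and the baseline need not be continuous, and the censoring law may have atoms. For $\gamma=0$, the dependence of censoring on the covariates is unrestricted. Censoring that is independent of the covariates meets the total variation bound for every $\gamma$.

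Below, $\rho_n^*$ refers to the class defined by a)–c). All bounds hold for large $n$, with constants depending only on $(s,\beta,\gamma,d,L,\alpha)$. Put $\sigma=\beta+\gamma$ and
$$\rho_n=\max\Big\{\rho_n^{\rm cl},\ n^{-1/\left(1+\frac d{4s}+\frac d{2\sigma}\right)}\Big\}.\tag{5.2}$$

**Theorem 2 (Upper bound).** *Let $\beta\le1$. Take $b$ and $h_m$ to be the largest dyadic numbers with*
$$b\le\rho_n^{1/s},\qquad h_m\le\min\big\{n^{-1/d},\ (2^{m/3}\rho_n)^{1/\sigma}\big\}.$$
*There are constants $D$, $c_\alpha$ and $c'_\alpha$ such that the test that rejects when $\widehat\Psi>c_\alpha\rho_n^2$ has risk at most $\alpha$ against $H_1(c'_\alpha\rho_n)$.*

For smoother relative risks, one member of each pair is replaced by an interpolation of several neighbours.

**Proposition 3.** *If $\beta>1$, then $\rho_n^*\lesssim\max\{\rho_n^{\rm cl},n^{-\beta/d}\}$.*

The following bounds apply to every test, even if the covariates are known to be uniform.

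**Theorem 4 (Lower bounds).**

1. *For all parameters, $\rho_n^*\gtrsim\rho_n^{\rm cl}$. This holds even if $C\equiv1$.*
2. *If $\beta=s$, $\gamma=0$ and $d\ge4s$, then $\rho_n^*\gtrsim n^{-4s/(4s+3d)}$.*
3. *If $\beta\le1$ and $d\le4s$, then $\rho_n^*\gtrsim\rho_n$.*

Together these give our two main results.

**Theorem 5 (Minimax rates for Hölder hazards).** *Let $\beta=s$.*

1. *If $s\le1$ and $\gamma=s$, then $\rho_n^*\asymp\rho_n^{\rm cl}$ in every dimension. The same holds in the subclasses where $C$ is independent of $Z$ or $C\equiv1$.*
2. *If $s\le1$ and $\gamma=0$, then*
$$\rho_n^*\asymp\begin{cases}n^{-2s/(4s+d+1)},&d\le4s+2,\\ n^{-4s/(4s+3d)},&d>4s+2.\end{cases}$$
3. *If $s>1$ and $\gamma=0$, then $\rho_n^*\asymp\rho_n^{\rm cl}$ for $d\le4s+1$, while $\rho_n^*/\rho_n^{\rm cl}$ grows at least like a power of $n$ for $d>4s+2$.*

**Theorem 6 (Minimax rates for rough relative risks).** *If $\beta\le1$ and $s\ge d/4$, then $\rho_n^*\asymp\rho_n$. In particular, the classical rate is attainable if and only if*
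$$\beta+\gamma\ \ge\ \frac{2sd}{4s+d+2}.$$

## 6 Examples and Limitations

**Examples.** Take four covariates, a Lipschitz relative risk and $s=2$. By Theorem 6, the rate is $n^{-4/13}$ when the censoring law is Lipschitz in the covariates, and $n^{-2/7}$ when it is unrestricted. With one covariate, $s=1$ and unrestricted censoring, the classical rate fails exactly when $\beta<2/7$. The exponent in Theorem 6 tends to zero with $\beta$, so smoothness of the departure cannot replace regularity of the relative risk.

**Limitations.** The exact rate remains open for $\beta=s>1$ with $d>4s+1$. When $s<d/4$ and the second term of (5.2) dominates, we have shown that Theorem 2 is sharp only for $\beta=s$, $\gamma=0$. The tuning and the threshold use the parameters of the class. We have not studied bootstrap calibration or numerical performance.

# Appendix

## A Proofs and Derivations

### A.1 Proof of Proposition 1

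By (2.1), given covariates $z_1,\dots,z_4$,
$$\mathbb E[\mathcal T\omega]=\iint(\omega(t)-\omega(t'))\,y_1(t)r_1(t)y_2(t')\cdot y_3(t')r_3(t')y_4(t)\,\Lambda_0(dt)\Lambda_0(dt').\tag{A.1}$$
Suppose $z_1=z_2$ and $z_3=z_4$, and let $q=r_1/r_3$. Exchanging $t$ and $t'$ shows that (A.1) equals
$$\tfrac12\iint(\omega(t)-\omega(t'))(q(t)-q(t'))\,(y_1y_3r_3)(t)\,(y_1y_3r_3)(t')\,\Lambda_0(dt)\Lambda_0(dt').$$
This vanishes if $q$ is constant. Otherwise it is positive for $\omega=q$. ∎

### A.2 Proof of Theorem 2

Under a)–c), the functions $p$, $e^a$, $r$ and $y$ are bounded above and away from zero. Until $D$ is fixed in the proof of Lemma 9, implicit constants do not depend on $D$.

Let $\Pi_j$ average in $t$, with respect to $\Lambda_0$, over dyadic intervals of length $2^{-j}$. It is an orthogonal projection in $L^2(\Lambda_0\otimes dz)$, whose norm is equivalent to $\|\cdot\|$.

Fix a level $m$, and write $h=h_m$, $j=(m-D)_+$ and $\ell=\ell_m=2^{-j}$. Let $\mu_m$ be the probability measure on $(z_1,\dots,z_4)$ with density $h^{-2d}\mathbf 1\{z_1\sim z_2\}\mathbf 1\{z_3\sim z_4\}$, and set
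$$d\nu=\ell^{-1}\mathbf 1\{t\sim t'\}\prod_{i=1}^4p(z_i)\ \Lambda_0(dt)\Lambda_0(dt')\,d\mu_m .$$
For a function $f(t,z)$, put
$$f^*(t)=f(t,z_1)+f(t,z_2)-f(t,z_3)-f(t,z_4),\qquad f^\diamond(t,t')=f^*(t)-f^*(t').$$
We claim that
$$\|f^\diamond\|_\nu\lesssim\|f-\Pi_jf\|,\quad\text{with }\asymp\text{ if }\textstyle\int f(t,z)\,dz=0\text{ for all }t.\tag{A.2}$$
On each dyadic interval $I$ of length $\ell$,
$$\iint_{I^2}(f^\diamond)^2\,d\Lambda_0\,d\Lambda_0=2\Lambda_0(I)\int_I\big((f-\Pi_jf)^*\big)^2d\Lambda_0.$$
Each $z_i$ is uniform under $\mu_m$, which gives the upper bound. For the lower bound, the two pairs are independent, and $\int f(t,z_1)f(t,z_2)\,d\mu_m\ge0$ because it is an average of squared cube means. Hence $\int(f^*)^2d\mu_m\ge4\int f^2dz$ for functions centred in $z$. Applying this to $f-\Pi_jf$ proves (A.2).

**Lemma 7 (Representation).** *There are functions $A$ and $R$ of $(t,t',z_1,\dots,z_4)$ such that, for all $\omega\in\mathcal H_m$,*
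$$v_m(\omega)=\langle\omega^\diamond,\ A\eta^\diamond+R\rangle_\nu,\qquad \|R\|_\nu\lesssim\ell^{1/2}h^\sigma+h^\beta\|\eta\|.$$
*The function $A$ is symmetric in $(t,t')$ and satisfies $A\asymp1$. Its oscillation in $t$ over an interval $J$ is at most a constant times*
$$\kappa_J=|J|^\beta+\sum_{i=1}^4\operatorname{osc}_Jy_i.$$

*Proof.* The measure $\nu$ is invariant under the exchanges $1\leftrightarrow2$, $3\leftrightarrow4$, $t\leftrightarrow t'$ and $(1,2)\leftrightarrow(3,4)$. Starting from (A.1) and averaging over these in turn gives $v_m(\omega)=\frac14\langle\omega^\diamond,\Theta\rangle_\nu$, where
$$\Theta=w_{12}(t,t')w_{34}(t',t)-w_{12}(t',t)w_{34}(t,t').$$

We first bound the contribution of the last term in (3.2). For $z_1\sim z_2$ we have $|r_1-r_2|\lesssim h^\beta$. Consider the submultiplicative norm $\sup|f|+\operatorname{TV}(f)$, where $\operatorname{TV}$ is total variation on $[0,1]$. In this norm the survival functions of $X$ at $z_1$ and $z_2$ differ by $O(h^\beta)$, those of $C$ differ by $O(h^\gamma)$, and $1/y_2$ is $O(1)$. Therefore $\operatorname{TV}(y_1/y_2)\lesssim h^\gamma$.

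On $I\times I$, the last term of (3.2) is $O(h^\beta\operatorname{osc}_I(y_1/y_2))$. Its squared $L^2(\nu)$ norm is thus at most a constant times
$$h^{2\beta}\int\sum_I\ell\,\operatorname{osc}_I(y_1/y_2)^2\,d\mu_m\lesssim\ell h^{2\sigma}.$$
The same holds for the pair $(3,4)$. Up to an error of norm $O(\ell^{1/2}h^\sigma)$, the function $\Theta$ therefore equals
$$\bar y_{12}\,\bar y_{34}\,\bar r_{34}(t)\bar r_{34}(t')\big(e^{\chi(t)}-e^{\chi(t')}\big)=8A\,(\chi(t)-\chi(t')),$$
where $\chi=\log(\bar r_{12}/\bar r_{34})$ and
$$A=\tfrac18\,\bar y_{12}\,\bar y_{34}\,\bar r_{34}(t)\bar r_{34}(t')\int_0^1e^{x\chi(t)+(1-x)\chi(t')}dx.$$
This is a smooth positive function of the values of $y_i$ and $r_i$ at $t$ and $t'$, and $\operatorname{osc}_Jr_i\lesssim|J|^\beta$. So $A$ has the stated properties.

Finally,
$$\log\bar r_{12}=\tfrac12\log(r_1r_2)+\log\cosh\big(\tfrac12\log(r_1/r_2)\big).$$
The derivative of $\log\cosh$ is $O(h^\beta)$ on the relevant range. The last term therefore differs from $\log\cosh(\frac12(g(z_1)-g(z_2)))$, which is free of $t$, by $O(h^\beta(|\eta(t,z_1)|+|\eta(t,z_2)|))$. Hence $\chi(t)-\chi(t')=\frac12\eta^\diamond$, up to an error of norm $O(h^\beta\|\eta\|)$. ∎

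Let $e_b(\eta)$ be the $L^2$ distance from $\eta$ to the functions that are constant on dyadic cubes of side $b$ in $[0,1]^{d+1}$. The next lemma is a known type of bound (compare Arias-Castro et al., 2018).

**Lemma 8 (Approximation).** *If $k$ is a power of two and $kb\le1$, then $e_b(\eta)\lesssim(kb)^s+\|\eta\|/k$.*

*Proof.* Replace $\eta$ by a Taylor polynomial on each dyadic cube of side $kb$. The resulting function $\pi$ satisfies $\|\eta-\pi\|\lesssim(kb)^s$. Poincaré's inequality on the small cubes, and equivalence of norms for polynomials on the large ones, give $e_b(\pi)\lesssim b\|\nabla\pi\|\lesssim\|\pi\|/k$. ∎

**Lemma 9 (Signal).** *For a sufficiently large constant $D$, we have $\Psi\lesssim\rho_n^2$ under $H_0$, and $\|\eta\|^2\lesssim\Psi+\rho_n^2$ in general.*

*Proof.* By the choice of $h_m$,
$$\sum_m\ell_mh_m^{2\sigma}\le\sum_m2^{D-m}2^{2m/3}\rho_n^2\lesssim2^D\rho_n^2.\tag{A.3}$$
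Under $H_0$, Lemma 7 and (A.2) give $\mathrm{KSD}_m\lesssim\ell_m^{1/2}h_m^\sigma$. This proves the first claim.

*Step 1: one level.* Let $\bar\eta$ be the average of $\eta$ in $z$ over dyadic cubes of side $b$, and let $\zeta=\eta-\bar\eta$. The function $\omega_m=(\Pi_m-\Pi_j)\bar\eta$ belongs to $\mathcal H_m$ and is centred in $z$. With $f=\eta-\Pi_m\eta$, we have, $\nu$-almost everywhere,
$$\eta^\diamond=\omega_m^\diamond+(\Pi_m\zeta)^\diamond+f^\diamond.$$
Insert this in Lemma 7 with $\omega=\omega_m$. By (A.2), the first term contributes at least a constant times $\|\omega_m\|^2$. The second contributes $O(\|\omega_m\|\,\|(\Pi_m-\Pi_j)\zeta\|)$.

By symmetry, the third contribution is $2\int\omega_m^\diamond A f^*(t)\,d\nu$. On a dyadic interval $J$ of length $2^{-m}$, the function $\omega_m^\diamond$ is constant in $t$ and $\int_Jf^*d\Lambda_0=0$. We may thus subtract from $A$ its value at a point of $J$, which gives
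$$\Big|\int_JAf^*\,d\Lambda_0\Big|\lesssim\Lambda_0(J)\,\kappa_J\sum_i\langle|\eta(\cdot,z_i)|\rangle_J.$$
Here $\langle\cdot\rangle_J$ is the Lebesgue average on $J$. By Cauchy–Schwarz, the third contribution is $O(\|\omega_m\|E_m)$, where
$$E_m^2=\sum_{i=1}^4\ \sum_{|J|=2^{-m}}|J|\int\kappa_J^2\,\langle|\eta(\cdot,z_i)|\rangle_J^2\,d\mu_m .$$
Since $v_m(\omega_m)\le\mathrm{KSD}_m\|\omega_m\|$, we obtain
$$\|\omega_m\|^2\lesssim\mathrm{KSD}_m^2+\|(\Pi_m-\Pi_j)\zeta\|^2+E_m^2+\ell_mh_m^{2\sigma}+h_m^{2\beta}\|\eta\|^2.\tag{A.4}$$

*Step 2: summing the $E_m^2$.* Fix $i$ and $z$. For $|J|=2^{-m}$ with $1\le m\le M$, put $\alpha_J=|J|\,\mathbb E_{\mu_m}[\kappa_J^2\mid z_i=z]$. Each of $y_1,\dots,y_4$ is monotone with values in $[0,1]$, so its oscillations over the intervals of one level sum to at most 1. Hence, for every dyadic $J_0$,
$$\sum_{J\subseteq J_0}\alpha_J\lesssim\sum_{m:\,2^{-m}\le|J_0|}\big(|J_0|2^{-2m\beta}+2^{-m}\big)\lesssim|J_0|.$$
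Apply the Carleson embedding (B.1) to $\eta(\cdot,z)$, integrate over $z$ and sum over $i$. This gives $\sum_mE_m^2\lesssim\|\eta\|^2$.

*Step 3: summing the levels.* The increments $\Pi_i-\Pi_{i-1}$ are orthogonal in $L^2(\Lambda_0\otimes dz)$. Each occurs in $\Pi_m-\Pi_{(m-D)_+}$ for at most $D$ values of $m\le M$, and for exactly $D$ values if $i\le M-D$. Therefore
$$\sum_m\|(\Pi_m-\Pi_{(m-D)_+})\zeta\|^2\lesssim D\,e_b(\eta)^2,\qquad\sum_m\|\omega_m\|^2\gtrsim D\,\|(\Pi_{M-D}-\Pi_0)\bar\eta\|^2.$$
The function $\Pi_{M-D}\bar\eta$ is the $L^2(\Lambda_0\otimes dz)$ projection of $\eta$ onto histograms of side $b$. Also, $\eta$ is Lebesgue-orthogonal to all functions of $z$. It follows that
$$\|\eta\|\le\|\eta-\Pi_0\eta\|\lesssim\|(\Pi_{M-D}-\Pi_0)\bar\eta\|+e_b(\eta).$$
Summing (A.4), and using (A.3) and $h_m\le n^{-1/d}$, we find
$$D\|\eta\|^2\le c_1\Big[\Psi+D\,e_b(\eta)^2+(1+Mn^{-2\beta/d})\|\eta\|^2+2^D\rho_n^2\Big],$$
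with $c_1$ independent of $D$.

Fix $D\ge4c_1$. Since $M=O(\log n)$, the third term is absorbed by the left side for large $n$. Now apply Lemma 8 with a large constant $k$. The term in $\|\eta\|/k$ is absorbed as well, and $(kb)^s\lesssim\rho_n$. ∎

**Lemma 10 (Variance).** *Let $n_m=n^2h_m^d$. Then*
$$\sum_m\frac{(2^mb^{-d})^{1/2}}{n_m}\lesssim\rho_n^2,\qquad\operatorname{Var}V_m(\omega)\lesssim\frac{\|\omega\|^2}{n_m}.$$

*Proof.* The two terms of (5.2) give, respectively,
$$n^{-1}b^{-(d+1)/2}\lesssim\rho_n^2,\qquad n^{-2}\rho_n^{-d/\sigma}b^{-d/2}\lesssim\rho_n^2.$$
If $d\le2\sigma$, then $\rho_n^{1/\sigma}\ge n^{-1/(2\sigma)}\ge n^{-1/d}$. So $n_m\asymp n$, and the first inequality proves the first claim. If $d>2\sigma$, we use both inequalities, together with
$$1/n_m\lesssim n^{-1}+n^{-2}\rho_n^{-d/\sigma}2^{-2m/3}$$
and $\sum_m2^{m/2-2m/3}<\infty$. Since $2^m\le2^Db^{-d}$, the first claim also yields $1/\ell_m\le2^m\lesssim(2^mb^{-d})^{1/2}\lesssim n_m$.

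For the variance, write $|\mathcal T^{(h,\ell)}\omega|\le W\Omega$, where
$$W=h^{-2d}\ell^{-1}\Delta_1\Delta_3\mathbf 1\{Z_1\sim Z_2,\ Z_3\sim Z_4,\ T_1\sim T_3\},\qquad\Omega=\sum_{k\in\{1,3\}}\sum_{i\in\{1,2\}}|\omega(T_k,Z_i)|.$$
The density of $Z$ is bounded, and so is the sub-density of $(T,Z)$ on $\{\Delta=1\}$. Hence $\mathbb E[W\Omega^2]\lesssim\|\omega\|^2$, and for nonempty $S\subseteq\{1,2,3,4\}$,
$$\mathbb E[W\mid O_S]\lesssim B_S:=h^{-d\,\mathbf 1\{1,2\in S\}}\,h^{-d\,\mathbf 1\{3,4\in S\}}\,\ell^{-\mathbf 1\{1,3\in S\}}.$$
Conditional Cauchy–Schwarz and (B.2) give $\operatorname{Var}V_m(\omega)\lesssim\|\omega\|^2\sum_Sn^{-|S|}B_S$.

Each of the pairs $\{1,2\}$ and $\{3,4\}$ that meets $S$ contributes a factor $1/n$ or $1/n_m$, and $n_m\le n$. The factor $1/\ell$ occurs only if both pairs meet $S$, and $1/(n_m^2\ell)\lesssim1/n_m$. ∎

*Conclusion of the proof.* If $V,V'$ are independent vectors with common mean $v$ and covariance $\Sigma$, then $\operatorname{Var}\langle V,V'\rangle=\operatorname{tr}\Sigma^2+2v^\top\Sigma v$. Lemma 10 therefore gives
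$$\operatorname{sd}(\widehat\Psi)\lesssim\sum_m\Big(\frac{(2^mb^{-d})^{1/2}}{n_m}+\frac{\mathrm{KSD}_m}{\sqrt{n_m}}\Big)\lesssim\rho_n^2+\rho_n\sqrt\Psi.\tag{A.5}$$
Under $H_0$ we have $\Psi\lesssim\rho_n^2$, so Chebyshev's inequality bounds the type 1 error by $\alpha/2$ once $c_\alpha$ is large. Under $H_1(c'_\alpha\rho_n)$, Lemma 9 makes $\Psi/\rho_n^2$ as large as we wish when $c'_\alpha$ is large. Chebyshev's inequality then bounds the type 2 error by $\alpha/2$. ∎

### A.3 Proof of Proposition 3

Let $\rho=\max\{\rho_n^{\rm cl},n^{-\beta/d}\}$, and take dyadic $h\asymp n^{-1/d}$ and $b\asymp\rho^{1/s}$. Let $q$ be the dimension of the space of polynomials in $z$ of degree less than $\beta$. Choose small balls $U_1,\dots,U_q$ around a unisolvent set in $(0,1)^d$, so that for any nodes $x_i\in U_i$ the Lagrange polynomials are uniformly bounded on the unit cube.

Call subjects $0,1,\dots,q$ a *cluster* if, for each $i\ge1$, $Z_i$ lies in the rescaled copy of $U_i$ inside the dyadic $h$-cube that contains $Z_0$. Let $c_i$ be the Lagrange weights at $Z_0$ for the nodes $Z_1,\dots,Z_q$. With $Y_i(t)=\mathbf 1\{T_i\ge t\}$ and $N_i(t)=\Delta_i\mathbf 1\{T_i\le t\}$, define
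$$Y_*=\prod_{i=1}^qY_i,\qquad dN_*=Y_*\sum_{i=1}^qc_i\,dN_i,\qquad F(dt,t')=dN_0(t)Y_*(t')+dN_*(t)Y_0(t').$$

Taylor's theorem gives $\sum_ic_ir(t,Z_i)=r(t,Z_0)+O(h^\beta)$. Put $y_*=\prod_{i\ge1}y_i$. Given the covariates, $F$ then has mean
$$\Big\{\big[y_0(t)y_*(t')+y_*(t)y_0(t')\big]r(t,Z_0)+O(h^\beta)\Big\}\Lambda_0(dt).$$
The square bracket is symmetric in $(t,t')$ and of order one.

For two independent sets of $q+1$ subjects, use the operator
$$h^{-2qd}\,\mathbf 1\{\text{both sets are clusters}\}\iint\big(\omega(t,Z_0)-\omega(t',Z_0)\big)F(dt,t')F'(dt',t).$$
Integrate out the interpolation nodes, and symmetrize in the two times and the two clusters as in Lemma 7. The mean becomes
$$\int\omega^\diamond\,\big(A\eta^\diamond+O(h^\beta)\big)\,dt\,dt'\,dz\,dz',\qquad A\asymp1,$$
where now $f^\diamond=f(t,z)-f(t,z')-f(t',z)+f(t',z')$. In $L^2$, $\eta^\diamond$ has norm $2\|\eta\|$, and $f^\diamond$ has norm at most $2\|f\|$.

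Let $\Psi$ be the squared KSD of this operator over histograms of side $b$ in $[0,1]^{d+1}$. Under $H_0$, $\sqrt\Psi\lesssim h^\beta\lesssim\rho$. In general, taking $\omega$ to be the histogram projection of $\eta$ gives $\|\eta\|\lesssim\sqrt\Psi+e_b(\eta)+h^\beta$. By Lemma 8, $\|\eta\|\lesssim\sqrt\Psi+\rho$.

Estimate $\Psi$ as in (5.1), using $4(q+1)$ groups. Let $W$ be $h^{-2qd}$ times the indicator that both sets are clusters. The operator is bounded by a constant times $W\sum_i\Delta_i|\omega(T_i,Z_0)|$, where $i$ runs over both sets. Moreover $\mathbb E[W\mid O_S]\lesssim h^{-d(|S|-1)}\asymp n^{|S|-1}$ for nonempty $S$. The argument of Lemma 10 therefore gives variance $O(\|\omega\|^2/n)$.

Since $b^{-(d+1)/2}/n\lesssim\rho^2$, the bound (A.5) holds with $\rho$ in place of $\rho_n$. Chebyshev's inequality finishes the proof. ∎

### A.4 Proof of Theorem 4

Throughout, $Z$ is uniform and $\varepsilon$ is a small constant. By Pinsker's inequality, it suffices to find priors on the two hypotheses whose mixtures have Kullback–Leibler divergence tending to zero with $\varepsilon$, uniformly in large $n$. We use $\mathrm{KL}\le\log(1+\chi^2)$.

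The components in (2.2) are obtained by averaging, so they inherit Hölder bounds from $\log\lambda$ up to constants. Fix a smooth $\psi\ne0$, compactly supported in $(0,1)^d$, with $\int\psi=0$. Write $\psi_B$ for its copy on a cube $B$, with the same height.

#### A.4.1 Part 1

Let $C\equiv1$, $1/b=\lceil n^{2/(4s+d+1)}\rceil$ and $\delta=\varepsilon b^s$. Take a smooth $\psi_0\ne0$, compactly supported in $(0,1)$, with zero integral. Let $\Phi_Q$ be the copy of $\psi_0(t)\psi(z)$ on the grid cube $Q\subset[0,1]^{d+1}$ of side $b$. For independent uniform signs $\theta_Q$, put $\Phi=\sum_Q\theta_Q\Phi_Q$.

Under the null, $X$ has density $e^{-t}$. Under the alternative, its conditional density on $[0,1]$ is $e^{-t}+\delta\Phi$, so that
$$\log\lambda=\log(1+\delta e^t\Phi)-\log\Big(1-\delta e^t\int_0^t\Phi\Big)=\delta e^t\Phi+O(\delta^2+\delta b).$$
This function has $C^s$ norm $O(\varepsilon)$. Since $\Phi$ is centred in both $t$ and $z$, we have $\langle\eta,\Phi\rangle=\langle\log\lambda,\Phi\rangle\gtrsim\delta$. Hence $\|\eta\|\gtrsim\delta$.

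The probability of surviving to time 1 is unchanged. With $x_Q=\delta^2\int e^t\Phi_Q^2\lesssim\delta^2b^{d+1}$ and an independent copy $\theta'$ of $\theta$,
$$1+\chi^2=\mathbb E\Big(1+\sum_Q\theta_Q\theta_Q'x_Q\Big)^n\le\prod_Q\cosh(nx_Q)\le\exp\big(O(n^2\delta^4b^{d+1})\big)\le e^{O(\varepsilon^4)}.\qquad∎$$

#### A.4.2 Part 2

In this part and the next, we specify $\lambda$ and $y$, with $y(0|z)=1$. We let $C$ have hazard $\lambda_C=-\partial_t\log y-\lambda$ on $[0,1)$, with its remaining mass at 1. In both constructions $\lambda_C\in[1/2,3/2]$ for small $\varepsilon$, so $\mathbb P(C=1\mid Z)\ge e^{-3/2}>1/5$. The conditional law of $(T,\Delta)$ has
$$\text{density }\lambda y\text{ at }(t,1),\qquad\text{density }-\partial_ty-\lambda y\text{ at }(t,0),\qquad\text{mass }y(1|z)\text{ at }(1,0).\tag{A.6}$$
This law is linear in $(y,\lambda y)$. Put $\tau=\tau(t)=t/4$.

Let $1/h=\lceil n^{4/(4s+3d)}\rceil$ and $\delta=\varepsilon h^s$. Since $d\ge4s$, we have $nh^d\le1$. Independently for each grid cube $B$ of side $h$, draw a uniform sign $\theta$ and an independent $\xi\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. For $z\in B$, set
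$$y(t|z)=e^{-2t}(1+\xi\tau),\qquad\lambda(t|z)=1+\theta\delta\,\psi_B(z)\,\frac{w_\xi(t)}{1+\xi\tau},$$
where
$$\text{null:}\quad w_\xi=\sqrt2\,(1+\xi\tau);\qquad\qquad\text{alternative:}\quad w_0=\tau,\quad w_{\pm1}=2\pm\tau.$$

In both cases $\log\lambda$ has $C^s$ norm $O(\varepsilon)$. Under the null, $\lambda$ is free of $t$. Under the alternative, each of the three functions $x_\xi=w_\xi/(1+\xi\tau)$ is non-constant. Since $\int\psi=0$, we have $\eta=\theta\delta\psi_B\,(x_\xi-\int x_\xi)+O(\delta^2)$ on $B$. Thus $\|\eta\|\gtrsim\delta$ for every draw.

Direct computation shows that, under both priors,
$$\mathbb E[w_\xi(t)w_\xi(t')]=2+\tau(t)\tau(t'),\qquad\mathbb E[\xi\,w_\xi(t)w_\xi(t')]=\tau(t)+\tau(t').\tag{A.7}$$
By (A.6), an observation in $B$ has density $F_\xi+\theta\delta\psi_B(z)G_\xi$. Here $F_\xi$ is affine in $\xi$ and common to both priors. The function $G_\xi$ equals $e^{-2t}w_\xi$, $-e^{-2t}w_\xi$ and $0$ on the three parts of (A.6).

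Condition on the covariates, and suppose that $B$ contains $k$ of them. Expand the product of the $k$ densities and average over $(\theta,\xi)$.

- Terms with an odd number of factors $G_\xi$ vanish.
- The term with no such factor is the same under both priors.
- If $k\le3$, the terms with two such factors agree, by (A.7).

So the two mixtures on $B$ coincide for $k\le3$. For $k\ge4$ their densities differ by at most $c^k\delta^2$, for some constant $c$. Single-observation densities are bounded below, so after enlarging $c$ the $\chi^2$ divergence on $B$ is at most $c^k\delta^4$.

The cubes are independent given the covariates. Averaging over the covariates,
$$\mathrm{KL}\le\delta^4h^{-d}\sum_{k\ge4}\frac{(c\,nh^d)^k}{k!}\lesssim\delta^4n^4h^{3d}\le\varepsilon^4.\qquad∎$$

#### A.4.3 Part 3

By Part 1, we may assume that the second term of (5.2) is strictly the larger, that is,
$$\frac d{2\sigma}>1+\frac{d+2}{4s}.\tag{A.8}$$
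Together with $d\le4s$, this forces $\sigma<s$. Put
$$h=\rho_n^{1/\sigma},\qquad1/b=\lceil\rho_n^{-1/s}\rceil,\qquad u=\varepsilon h^\beta,\qquad v=\varepsilon h^\gamma,\qquad\delta=uv=\varepsilon^2\rho_n.$$
Then $h/b\to0$, and $nh^d\to0$ by (A.8). Because $d\le4s$, we also have
$$N:=n^2h^db^d\asymp\rho_n^{d/(2s)-2}\ge1.$$

*Priors.* Take a smooth $\phi$, supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\phi(x-j)^2=1$. On each grid cube $B$ of side $b$, let
$$F(z)=\psi_B(z)\sum_j\xi_{B,j}\,\phi(z/h-j),$$
where the $\xi_{B,j}$ are independent uniform signs. Then $\mathbb EF=0$ and $\mathbb EF^2=\psi_B^2$. Let $F'$ be an independent copy of $F$, and let $\theta_B$ be further independent uniform signs. On $B$, set
$$\begin{aligned}\text{null:}&\qquad y=e^{-2t}(1+vF'\tau),&&\lambda=1+uF;\\ \text{alternative:}&\qquad y=e^{-2t}(1+\theta_BvF\tau),&&\lambda=\frac{1+uF}{1+\theta_Buv\,\psi_B^2\,\tau}.\end{aligned}$$

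The function $\log(1+uF)$ is free of $t$ and has $C^\beta$ norm $O(\varepsilon)$. The logarithm of the denominator has $C^s$ norm $O(\varepsilon^2)$. Since $\gamma\le\beta$, we have $\sup_t|\lambda_C(t|z)-\lambda_C(t|z')|\lesssim\varepsilon|z-z'|^\gamma$, which gives Condition c).

Under the alternative, $\eta=-\delta(H-\int H)(\tau-\int\tau)+O(\delta^2)$, where $H=\sum_B\theta_B\psi_B^2$. The variance of $H$ on $[0,1]^d$ is at least that of $\psi^2$, so $\|\eta\|\gtrsim\delta$.

*Components.* Condition on the covariates. Link two subjects if they lie in the same $B$ at sup-distance less than $2h$. Distinct connected components involve disjoint sets of the signs in $F$ and $F'$. They are therefore independent under the null mixture, and under the alternative mixture given $\theta$.

For a component $K\subset B$ of size $k$, let $q_0(u,v)$ and $q(u,\theta_Bv)$ be these two mixture densities, relative to the law at $u=v=0$. If $k=1$ they are equal by (A.6), because $\mathbb Ey=\mathbb E[\lambda y]=e^{-2t}$ in both cases.

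For general $k$, each is an average of products of $k$ factors. The factors are analytic in $(u,v)$ and within $1/2$ of 1 on a fixed complex polydisc. The difference $q-q_0$ vanishes when $u=0$ and when $v=0$. By the symmetry of the signs, it is unchanged by $(u,v)\mapsto(-u,-v)$. Its power series thus contains only monomials $u^iv^j$ with $i,j\ge1$ of equal parity.

Separate the odd monomials from the even ones. Cauchy's estimates and $q_0\ge2^{-k}$ give
$$\frac{q(u,\theta v)}{q_0(u,v)}=1+\theta R_K+R_K',\qquad|R_K|\le c^k\delta,\quad|R'_K|\le c^k\delta^2,$$
for a constant $c\ge1$. Both $R_K$ and $R_K'$ have mean zero under $q_0$.

*Divergence.* Summing over the components in $B$, with inner products in $L^2(q_0)$, put
$$x_1=\sum\|R_K\|^2,\qquad x_2=\sum\|R_K'\|^2,\qquad x_3=\sum\langle R_K,R_K'\rangle.$$
Then $x_3^2\le x_1x_2$. The cube $B$ contributes to $1+\chi^2$ a factor of at most
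$$\mathbb E\,e^{\theta\theta'x_1+(\theta+\theta')x_3+x_2}\le e^{x_2}\cosh(x_1)\cosh(2x_3)\le e^{x_2+x_1^2/2+2x_1x_2}.$$
Let $U_B=\sum_{K\subset B,\,|K|\ge2}c^{2|K|}$. Then $x_1\le\delta^2U_B$, $x_2\le\delta^4U_B$ and $U_B\le U_B^2$. Averaging over the covariates,
$$\mathrm{KL}\le4\delta^4\sum_B\mathbb EU_B^2.$$

By Cayley's formula for spanning trees, the expected number of connected $k$-subsets of subjects in $B$ is at most
$$\binom nkk^{k-2}b^d(4h)^{d(k-1)}\le e^k\,nb^d\,(4^dnh^d)^{k-1}.$$
Since $nh^d\to0$, the sum of these numbers over $k\ge2$, with any fixed geometric weights, is $O(N)$. Distinct components are disjoint, and disjoint subsets are connected independently. Hence $\mathbb EU_B^2\lesssim N+N^2\lesssim N^2$, and
$$\mathrm{KL}\lesssim\delta^4b^{-d}N^2\asymp\varepsilon^8.\qquad∎$$

### A.5 Proofs of Theorems 5 and 6

Let $\beta=s\le1$. If $\gamma=s$, the second term of (5.2) is $n^{-2s/(2s+d)}\le\rho_n^{\rm cl}$. If $\gamma=0$, it is $n^{-4s/(4s+3d)}$, which exceeds $\rho_n^{\rm cl}$ exactly when $d>4s+2$. Theorems 2 and 4 therefore give Parts 1 and 2 of Theorem 5.

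For Part 3, note that $n^{-s/d}\le\rho_n^{\rm cl}$ exactly when $d\le4s+1$. Apply Proposition 3 and Parts 1 and 2 of Theorem 4.

Theorem 6 follows from Theorem 2 and Part 3 of Theorem 4. Its threshold is the negation of (A.8). ∎

## B Known Results

**Dyadic Carleson embedding** (see Nazarov et al., 2001). Let $\alpha_J\ge0$ be indexed by the dyadic subintervals of $[0,1]$, and suppose that $\sum_{J\subseteq J_0}\alpha_J\le c|J_0|$ for every dyadic $J_0$. Then
$$\sum_J\alpha_J\langle|f|\rangle_J^2\le4c\int_0^1f^2.\tag{B.1}$$

**Variance of multi-sample U-statistics** (see Lee, 1990). Let $V$ be the average of a square-integrable $H(O_1,\dots,O_k)$ over all choices of one observation from each of $k$ independent i.i.d. samples of size $n_0$. With $O_S=(O_i)_{i\in S}$,
$$\operatorname{Var}V\le\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}n_0^{-|S|}\,\mathbb E\big[(\mathbb E[H\mid O_S])^2\big].\tag{B.2}$$

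## References

Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30.

Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.

Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. *ICML*.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. B* 34.

Escanciano, J. C. and de Uña-Álvarez, J. (2026). Goodness-of-fit tests for censored and truncated data: maximum mean discrepancy over regular functionals. arXiv:2602.08108.

Fernández, T. and Rivera, N. (2022). A general framework for the analysis of kernel-based tests. arXiv:2209.00124.

Fernández, T., Rivera, N., Xu, W. and Gretton, A. (2020). Kernelized Stein discrepancy tests of goodness-of-fit for time-to-event data. arXiv:2008.08397.

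Gao, Z. and Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471.

Gill, R. and Schumacher, M. (1987). A simple test of the proportional hazards assumption. *Biometrika* 74.

Grambsch, P. and Therneau, T. (1994). Proportional hazards tests and diagnostics based on weighted residuals. *Biometrika* 81.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Katzman, J. et al. (2018). DeepSurv: personalized treatment recommender system using a Cox proportional hazards deep neural network. *BMC Med. Res. Methodol.* 18.

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Lee, A. J. (1990). *U-Statistics: Theory and Practice*. Dekker.

Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. *Biometrika* 80.

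Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.

McKeague, I. and Utikal, K. (1990). Identifying nonlinear covariate effects in semimartingale regression models. *Probab. Theory Related Fields* 87.

Nazarov, F., Treil, S. and Volberg, A. (2001). Bellman function in stochastic control and harmonic analysis. *Oper. Theory Adv. Appl.* 129.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
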